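# The Strength of Single Node Cuts with Overlapping Additive Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the strength of cutting planes for a single node with additive variable upper bounds depends on the overlap among the bounds. Costs and existing capacities are assumed to be nonnegative. Overlap is measured by a rank $\rho$, which is zero when no two outflow edges share a binary variable. We show that one explicit family of lifted flow cover and flow packing inequalities has worst-case integrality gap exactly $3/2$ for $\rho=0$ and exactly $2-2/(2\rho+3)$ for $\rho\ge1$. For $\rho\ge1$, adding the convex hulls of all single-row relaxations does not improve this value. We also show that, with $m$ outflow edges and $2\le L<m$, all valid inequalities with at most $L$ distinct flow coefficients together have worst-case gap $2-\Theta(L/m)$. The instances that force gaps near 2 consist of rings, each using at most two edges of the node.

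## 1 Introduction

The flow cover inequalities of Padberg, Van Roy and Wolsey [10] are standard cuts for fixed-charge problems. Atamtürk, Nemhauser and Savelsbergh [2] extended them, together with flow packing inequalities [1], to the set $P$ of pairs $(x,y)\in\{0,1\}^N\times\mathbb R_+^M$ satisfying

$$\sum_{i\in M^+}y_i-\sum_{i\in M^-}y_i\le b,\tag{1}$$

$$y_i\le u_i+\sum_{j\in N(i)}a_{ij}x_j,\qquad i\in M=M^+\cup M^-.\tag{2}$$

Here $y_i$ is the flow on edge $i$, $u_i$ is its existing capacity, and $x_j$ indicates the installation of *module* $j$. A distinctive feature of this model is that the sets $N(i)$ may overlap, as they do when a module is a ring through the node. The cuts of [2] remain valid under overlap. We ask whether they remain equally strong.

Strength is measured by the integrality gap for nonnegative costs. Carr et al. [6] showed that knapsack cover inequalities have gap 2 for the minimum knapsack problem. Carnes and Shmoys [5] obtained the same factor from flow covers for a node with simple variable upper bounds and flow costs. Bazzi et al. [3] approximate both relaxations by formulations of quasi-polynomial size. Faenza et al. [8] showed that adding inequalities of bounded pitch to the knapsack covers does not lower the factor 2. For constant capacities and simple bounds, flow covers give the convex hull [10,11]. None of these results treats overlapping bounds.

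Call two edges of $M^-$ adjacent if they share a module. The *overlap rank* $\rho$ is $|M^-|$ minus the number of connected components of the resulting graph. Thus $\rho=0$ if no outflow edges overlap. Modules shared only between an inflow edge and an outflow edge do not contribute to $\rho$.

For nonnegative costs and $u\ge0$, Theorem 1 gives the worst-case gaps in Table 1. The two classes of cuts are defined in Section 2.1. The value $3/2$ covers the model of [5] and improves its factor 2.

**Table 1.** Worst-case integrality gaps.

| overlap rank | 0 | 1 | 2 | $\rho\ge1$ |
|---|---|---|---|---|
| cover–packing inequalities | $3/2$ | $8/5$ | $12/7$ | $2-\frac{2}{2\rho+3}$ |
| all single-row cuts | between $4/3$ and $3/2$ | $8/5$ | $12/7$ | $2-\frac{2}{2\rho+3}$ |

So once there is overlap, no better lifting of the binary variables in a single row can improve the guarantee. Theorem 2 shows that a gap bounded away from 2 requires a number of distinct flow coefficients proportional to the number of outflow edges. Distinct coefficients of continuous variables were studied by Dash, Günlük and Wolsey [7] for exact descriptions of continuous knapsack sets.

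Our proofs borrow two ideas. One is the rising price of primal-dual algorithms [5]. The other is the separate treatment of cheap and expensive items, as in the cost-dependent formulations of Bienstock and McClosky [4]. Our inequalities do not depend on the costs.

Section 2 defines the inequalities and proves the upper bounds. Section 3 presents the worst-case instances.

## 2 Valid Inequalities and Their Strength

We consider $z^*=\min\{fx+cy:(x,y)\in P\}$ under the following assumptions.

(A.1) $a_{ij}>0$ for $j\in N(i)$, and $u_i\ge0$ for $i\in M$.

(A.2) $f\ge0$ and $c\ge0$.

(A.3) $P\ne\emptyset$ and $z^*>0$.

Assumption (A.1) describes network expansion. It excludes the negative values of $u_i$ that setup times can produce. The *gap* of a relaxation $Q$ is $z^*/\min\{fx+cy:(x,y)\in Q\}$. A *worst-case gap* is a supremum of gaps over a class of instances.

Put $a_{ij}=0$ for $j\notin N(i)$. For $S\subseteq M^-$ write $y(S)=\sum_{i\in S}y_i$, $a_j(S)=\sum_{i\in S}a_{ij}$ and $d(S)=-b-\sum_{i\in S}u_i$.

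### 2.1 Cover–Packing Inequalities

For each $S\subseteq M^-$, constraints (1) and (2) imply

$$y(M^-\setminus S)+\sum_{j\in N}a_j(S)x_j\ge d(S).\tag{3}$$

Let $R_S$ be the set of points of $\{0,1\}^N\times\mathbb R^M_+$ satisfying (3). A *single-row cut* is an inequality valid for some $R_S$. Sets of this type were studied by Marchand and Wolsey [9].

Choose $T\subseteq N$ with $D=d(S)-\sum_{j\in T}a_j(S)>0$, and choose $0<\epsilon\le D/2$. For $a\ge0$ let

$$h(a)=\min\{a,\epsilon\}+\bigl(\min\{a,D\}-D+\epsilon\bigr)^+ .$$

The *cover–packing inequality* is

$$y(M^-\setminus S)+\sum_{j\notin T}h(a_j(S))\,x_j\ge2\epsilon.\tag{4}$$

**Proposition 1.** *Inequality (4) is a single-row cut. Moreover, $h(a)+h((D-a)^+)=2\epsilon$ for all $a\ge0$.*

*Proof.* The function $h$ has slope 1 on $[0,\epsilon]$ and on $[D-\epsilon,D]$, and slope 0 elsewhere. This gives the identity and $h(a)\le a$.

If $a'\le\epsilon$, then $h(a+a')\le h(a)+a'=h(a)+h(a')$. If $a,a'\ge\epsilon$, then $h(a)+h(a')\ge2\epsilon\ge h(a+a')$. So $h$ is subadditive and nondecreasing. Now replace $x_j$ by 1 in (3) for $j\in T$, and apply $h$. □

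*Remark 1.* The inequalities themselves are of known type. For $\epsilon=D/2$ we have $h(a)=\min\{a,D\}$, and (4) is a generalized additive flow cover inequality of [2]. For smaller $\epsilon$, (4) is the mixed-integer rounding of that inequality with divisor $D-\epsilon$. It also arises by lifting a flow packing as in [2]. To see this, treat $T$ as existing capacity, form the packing from two auxiliary modules of capacity $D-\epsilon$, lift the other modules, and set the auxiliary ones to zero.

Let $Q^{\rm cp}$ be the linear relaxation of $P$ with all inequalities (4) added. Let $Q^{\rm row}$ be the linear relaxation with all single-row cuts added, so that $Q^{\rm row}\subseteq Q^{\rm cp}$. Let $Q_L$ be the linear relaxation with all valid inequalities for $P$ added whose $y$-coefficients take at most $L$ distinct values, counting zero.

**Theorem 1.** *Assume (A.1)–(A.3) and overlap rank at most $\rho$. For $\rho\ge1$, both $Q^{\rm cp}$ and $Q^{\rm row}$ have worst-case gap exactly*

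$$2-\frac{2}{2\rho+3}.$$

*For $\rho=0$, the worst-case gap of $Q^{\rm cp}$ is exactly $3/2$, and that of $Q^{\rm row}$ lies in $[4/3,3/2]$.*

**Theorem 2.** *Assume (A.1)–(A.3), $|M^-|=m$ and $2\le L<m$. The worst-case gap of $Q_L$ lies between*

$$2-\frac{2(L-1)}{m-1}\qquad\text{and}\qquad 2-\frac{L-1}{4m}.$$

### 2.2 Combining Inequalities over Prices

Fix $B\ge2$ and scale the costs so that $z^*=4B-2$. A lower bound of $2B$ on a relaxation then shows that its gap is at most $2-1/B$.

Call module $j$ *cheap* if $f_j\le2B-2$, and *expensive* otherwise. For a price $\pi\ge0$ let

$$S(\pi)=\{i\in M^-:c_i\le\pi\},\qquad a_j(\pi)=a_j(S(\pi)).$$

For cheap $j$, let $\pi_j$ be the least price with $\int_0^{\pi_j}a_j=f_j$, or $\infty$ if there is none. Let $T(\pi)$ be the set of cheap modules with $\pi_j\le\pi$. For $X\subseteq N$ define the *shortage*

$$s_X(\pi)=d(S(\pi))-\sum_{j\in X}a_j(\pi),$$

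which is nonincreasing in $\pi$. Put

$$D(\pi)=s_{T(\pi)}(\pi)^+,\qquad H(\pi)=\tfrac12\int_0^\pi D.$$

For expensive $j$ put

$$\delta_j=(D-a_j)^+,\qquad \Delta_j(\pi)=\int_0^\pi\delta_j,\qquad \sigma_j=2B-f_j,\qquad r_j(\pi)=\sigma_j-\Delta_j(\pi).$$

Note that $\sigma_j<2$. The functions $a_j$, $D$ and $\delta_j$ are right-continuous step functions with finitely many steps. The first is nondecreasing, and the other two are nonincreasing.

**Proposition 2.** *There is a finite $\Pi>\max_i c_i$ such that:*

1. *$H(\Pi)\ge B$;*
2. *$r_j(\Pi)\le0$ for every expensive $j$;*
3. *if $p\ne q$ are expensive and $r_p(\pi)>0$, then either $\sigma_q\le2-r_p(\pi)$, or $a_q<\delta_p$ throughout $[0,\pi]$.*

*Proof.* Suppose $s_X(\pi^*)\le0$. Install $X$, send no flow on $M^+$, and fill the edges of $M^-$ in order of cost. This gives

$$z^*\le f(X)+\int_0^{\pi^*}s_X^+ .\tag{5}$$

Next let $Y$ be a set of expensive modules, and let $\{l:\pi_l<\pi^*\}\subseteq T'\subseteq T(\pi^*)$. Since $f_l=\int_0^{\pi_l}a_l$ for $l\in T'$,

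$$f(T')+\int_0^{\pi^*}s_{T'\cup Y}=\int_0^{\pi^*}s_{T(\pi)\cup Y}(\pi)\,d\pi.\tag{6}$$

The right side is at most $2H(\pi^*)$ for $Y=\emptyset$, and at most $\Delta_j(\pi^*)$ for $Y=\{j\}$.

For parts 1 and 2, take $Y=\emptyset$ and $Y=\{j\}$, respectively. If $s_{T(\pi)\cup Y}(\pi)$ is always positive, then $H$, respectively $\Delta_j$, is unbounded, and any large $\Pi$ works. Otherwise let $\pi^*$ be the least price at which it is nonpositive.

Start with $T'=\{l:\pi_l<\pi^*\}$, for which $s_{T'\cup Y}>0$ on $[0,\pi^*)$. Add modules with $\pi_l=\pi^*$ one at a time, as long as the shortage at $\pi^*$ stays positive. At most one further cheap module is then needed to make it nonpositive. By (5) and (6),

$$4B-2\le(2B-2)+f(Y)+\int_0^{\pi^*}s_{T(\pi)\cup Y}(\pi)\,d\pi.$$

This proves parts 1 and 2 for all large $\Pi$.

For part 3, note that $r_p(\pi)>0$ implies $\delta_p(\pi)>0$, by part 2. If $a_q(\pi)<\delta_p(\pi)$, the second alternative holds by monotonicity. Otherwise take $\pi^*=\pi$, $T'=T(\pi)$ and $Y=\{p\}$. Then $s_{T'\cup Y}$ is positive on $[0,\pi]$, and adding $q$ removes the shortage at $\pi$. So (5) and (6) give $4B-2\le f_p+f_q+\Delta_p(\pi)$, which is the first alternative. □

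A *schedule* is a step function $\epsilon$ on $[0,\Pi)$ with $0\le\epsilon\le D/2$. Its *length* is $\int\epsilon$. At price $\pi$ it selects inequality (4) with data $S(\pi)$, $T(\pi)$, $\epsilon(\pi)$, or no inequality if $\epsilon(\pi)=0$. An expensive module $j$ *saves* at the rate

$$g_j=2\epsilon-h(a_j)=h(\delta_j)=\min\{\delta_j,\epsilon\}+(\epsilon-a_j)^+.$$

This rate is nonnegative and nondecreasing in $\epsilon$. We also use the following facts.

(G.1) $g_j\ge\epsilon$ if $\delta_j\ge\epsilon$.

(G.2) $g_j=\delta_j$ if $\epsilon\ge\min\{\delta_j,D/2\}$.

(G.3) $g_j=2\epsilon$ if $a_j=0$.

(G.4) $g_q\ge2\epsilon-\delta_p$ if $a_q\le\delta_p$.

A module is *served* if it saves at least $\sigma_j$ in total.

**Proposition 3.** *If a schedule of length at most $B$ serves every expensive module, then $fx+cy\ge2B$ on $Q^{\rm cp}$.*

*Proof.* Since $H(\Pi)\ge B$, we can raise $\epsilon$ until the length is exactly $B$. This does not reduce any saving. Integrate the selected inequalities over $\pi$. The right side is $2B$. The coefficient of $y_i$ is at most $c_i$. The coefficient of a cheap $x_j$ is at most $\int_0^{\pi_j}a_j\le f_j$. The coefficient of an expensive $x_j$ is $2B-\int g_j\le f_j$. □

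*Remark 2.* Flow covers alone, that is, (4) with $\epsilon=D/2$, have gap at most 2 under any overlap. Call $j$ cheap if $f_j\le z^*/2$. The proof of Proposition 2(1) gives $\int D\ge z^*/2$, so we can integrate the covers until the right side equals $z^*/2$. This extends the bound of [5], and it is tight already for a single edge [6].

### 2.3 Two Constructions of Schedules

Overlap enters the argument only through the following observation. If $a_j$ jumps at $\pi$ from a positive value, then $\pi$ is the cost of an edge adjacent to a strictly cheaper edge. A cheapest edge of a component is never such an edge, so there are at most $\rho$ such prices. We can therefore split $[0,\Pi)$ into exactly $\rho+1$ half-open intervals, called *phases*, with this property: *once $a_j$ is positive, it is constant for the rest of the phase.*

The first construction handles modules whose capacity is already positive.

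**Proposition 4.** *Suppose that $[\omega,\Pi)$ meets at most $k$ phases. Let $p$ be expensive with $a_p(\omega)>0$ and $e=r_p(\omega)>0$, and let $0\le s\le e$. There is a schedule supported on $[\omega,\Pi)$, of length at most $e+(k-1)s$, such that:*

1. *every expensive $j$ with $a_j(\omega)>0$ saves at least $\min\{s,r_j(\omega)\}$;*
2. *$p$ saves at least $e$;*
3. *$\epsilon\ge\min\{\delta_p,D/2\}$ on an interval $[\omega,\omega')$ with $\int_\omega^{\omega'}\delta_p\ge e-s$.*

*Proof.* Let $I$ be the part of a phase that lies in $[\omega,\Pi)$. The capacities of the modules in part 1 are constant on $I$. If $\int_I D/2\le s$, take $\epsilon=D/2$ on $I$. Otherwise take

$$\epsilon=\min\{D/2,(D-\theta)^+\},$$

where $\theta\ge0$ is chosen by continuity so that $\int_I\epsilon=s$. In the latter case, a module with $a_j\le\theta$ saves at least $s$ on $I$, by (G.1). In all remaining cases, (G.2) shows that $j$ saves $\int_I\delta_j$. Since $\int_\omega^\Pi\delta_j\ge r_j(\omega)$, part 1 follows. The length so far is at most $ks$.

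Now raise $\epsilon$ to at least $\min\{\delta_p,D/2\}$ on $[\omega,\omega')$, where $\omega'\le\Pi$ is largest such that the added length is at most $e-s$. If $\omega'=\Pi$, then $p$ saves $\int_\omega^\Pi\delta_p\ge e$. Otherwise the added length equals $e-s$. It is a lower bound both on the additional saving of $p$ and on $\int_\omega^{\omega'}\delta_p$. □

The second construction also handles modules that acquire capacity in the middle of a phase.

**Proposition 5.** *Let $[\alpha,\omega)$ be a phase and let $H(\alpha)\le t\le H(\omega)$. For each expensive $j$, let $\tau_j$ satisfy*

$$\tau_j\le\min\{\sigma_j,\Delta_j(\omega)\},\qquad \tau_j-\Delta_j(\alpha)\le t-H(\alpha).$$

*Suppose that $t\ge2$, or that $\tau_j\le t-\frac12$ for all $j$. Then there is a schedule of length $t$, supported on $[0,\omega)$, under which each expensive $j$ saves at least $\tau_j$.*

*Proof.* We build the schedule from left to right. Let $E(\pi)$ be its length and $G_j(\pi)$ the saving of $j$ up to $\pi$. Define the slack

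$$\lambda_j(\pi)=\bigl(t-E(\pi)\bigr)-\bigl(\tau_j-G_j(\pi)\bigr).$$

Take $\epsilon=D/2$ on $[0,\alpha)$, so that $\lambda_j(\alpha)\ge0$. From $\alpha$ on, use these rules.

- Take $\epsilon=D/2$ until a *leader* is appointed. Take $\epsilon=\delta_p$ while $p$ is the leader.
- Whenever $E<t$ and some $j$ has $\lambda_j=0$ and $\delta_j<\epsilon$, appoint such a $j$ of largest capacity as the new leader.
- Stop when $E=t$ or $\pi=\omega$.

A leader $p$ has $a_p>D/2$. Hence its capacity is constant for the rest of the phase, and $\delta_p\le D/2$ continues to hold. Successive leaders have strictly increasing capacities, so there are finitely many appointments. By (G.1), a slack can decrease only while $\delta_j<\epsilon$, so no slack becomes negative. It thus suffices to show that $E$ reaches $t$.

Suppose that $E(\omega)<t$. Since $H(\omega)\ge t$, some leader is appointed. Let $\pi_1$ be the price of the first appointment, and call a leader $p$ *early* if $a_p(\pi_1)>0$.

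An early leader $p$ saves at rate $\delta_p$ from price 0 until it is replaced. This follows from (G.2), because $\epsilon=D/2$ before $\pi_1$ and all preceding leaders have smaller capacity. Its slack also stays zero while it leads. Hence

$$\tau_p-\Delta_p(\pi)=t-E(\pi)\tag{7}$$

while an early $p$ leads, including at the endpoint of that period. If the last leader were early, (7) at $\omega$ would contradict $\tau_p\le\Delta_p(\omega)$.

So let $q$ be the first leader that is not early, and let $\pi_2>\pi_1$ be the price at which $a_q$ becomes positive. Let $p$ be the leader just before $\pi_2$. It precedes $q$, so it is early. By (7), $r_p(\pi_2)\ge t-E(\pi_2)>0$. Also $a_q>a_p>D/2\ge\delta_p$ at $\pi_2$. Proposition 2(3) now gives

$$\tau_q\le\sigma_q\le2-t+E(\pi_2).\tag{8}$$

We claim that $\tau_q\le2E(\pi_2)$. For $t\ge2$ this is immediate from (8). Otherwise every $\tau_j$ is at most $t-\frac12$, so (7) at $\pi_1$ gives $E(\pi_2)\ge E(\pi_1)\ge\frac12$. Averaging (8) with $\tau_q\le t-\frac12$ yields

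$$\tau_q\le\tfrac34+\tfrac12E(\pi_2)\le2E(\pi_2).$$

By (G.3), $G_q(\pi_2)=2E(\pi_2)\ge\tau_q$. Thus $\lambda_q\ge t-E>0$ from $\pi_2$ on, and $q$ is never appointed. This is a contradiction. □

### 2.4 The Gap of the Cover–Packing Inequalities

**Proposition 6.** *The gap of $Q^{\rm cp}$ is at most $2-1/B$, where $B=\max\{2,\rho+\frac32\}$.*

*Proof.* We construct a schedule as required by Proposition 3. If $\rho=0$, apply Proposition 5 to the only phase, with $t=2$ and $\tau_j=\sigma_j$.

Let $\rho\ge1$, so that $B=\rho+\frac32$. Let $[0,\omega)$ be the first phase, and put $e=\max\{0,\max_j r_j(\omega)\}<2$.

*Case 1: $H(\omega)+e\le\frac52$ and $\rho=1$.* Apply Proposition 5 to the second phase, with $t=\frac52$ and $\tau_j=\sigma_j$.

*Case 2: $H(\omega)+e\le\frac52$ and $\rho\ge2$.* Let $\bar\omega\ge\omega$ be the least price with $H(\bar\omega)\ge1$, and take $\epsilon=D/2$ on $[0,\bar\omega)$. Module $j$ then still needs to save $r_j(\bar\omega)$. By (G.3), the modules with $a_j(\bar\omega)=0$ are already served. If all modules are served we are done, since $H(\bar\omega)\le\frac52$. Otherwise let $p$ maximize $r_j(\bar\omega)$, with value $\bar e>0$.

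Every $q\ne p$ has $r_q(\bar\omega)\le2-\bar e$. This is clear under the first alternative of Proposition 2(3). Under the second, $\delta_p+\delta_q\ge D$ on $[0,\bar\omega]$, so

$$r_p(\bar\omega)+r_q(\bar\omega)\le4-2H(\bar\omega)\le2.$$

Hence Proposition 4, applied at $\bar\omega$ with $k=\rho$ and $s=\min\{\bar e,2-\bar e\}\le1$, serves all remaining modules. The total length is at most $H(\bar\omega)+\bar e+(\rho-1)s$. If $\bar\omega=\omega$, this is at most $\frac52+\rho-1=B$. Otherwise $H(\bar\omega)=1$, and the length is at most $1+(\bar e+s)+(\rho-2)s\le\rho+1$.

*Case 3: $H(\omega)+e>\frac52$.* Apply Proposition 5 to the first phase with

$$t=\tfrac52-e,\qquad \tau_j=\min\{\sigma_j,\ \Delta_j(\omega),\ 2-e\}.$$

Its hypotheses hold because $\tau_j\le t-\frac12$. If $e=0$, then $\tau_j=\sigma_j$ for all $j$, and we are done. Otherwise let $r_p(\omega)=e$. Then

$$\tau_p=\Delta_p(\omega)\le2-e<H(\omega).$$

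So $\delta_p<D/2$ at some price below $\omega$. Consequently $a_p>0$ and $\delta_p\le D/2$ on $[\omega,\Pi)$. Append the schedule of Proposition 4, with $k=\rho$ and $s=\min\{e,2-e\}$. The total length is at most $t+e+(\rho-1)s\le B$, and $p$ is served. It remains to check each $q\ne p$.

Suppose first that $\sigma_q\le2-e$. In the first phase, $q$ is either served or saves $\Delta_q(\omega)$. If $a_q(\omega)=0$, it is served, since $\Delta_q(\omega)=2H(\omega)>2-e$. Otherwise it still needs at most $r_q(\omega)\le s$, which Proposition 4(1) supplies.

Suppose now that $\sigma_q>2-e$. By Proposition 2(3), $a_q<\delta_p$ on $[0,\omega]$. By (G.4), $q$ saves at least

$$2t-\Delta_p(\omega)\ge3-e$$

in the first phase. This suffices if $e\le1$.

If $e>1$, then $e-s\ge e-1$. By Proposition 4(3), there is $\omega''$ with $\int_\omega^{\omega''}\delta_p=e-1$ and $\epsilon\ge\delta_p$ on $[\omega,\omega'')$. We have $r_p(\omega'')=1$, so Proposition 2(3) leaves two possibilities. If $\sigma_q\le1$, then $q$ is already served. Otherwise $a_q<\delta_p$ on $[\omega,\omega'')$, where (G.4) gives $g_q\ge\delta_p$. Then $q$ saves at least $(3-e)+(e-1)=2>\sigma_q$. □

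### 2.5 Inequalities with Few Flow Coefficients

**Proposition 7.** *If $|M^-|=m$ and $2\le L<m$, the gap of $Q_L$ is at most $2-(L-1)/(4m)$.*

*Proof.* Let $W=\lfloor m/(L-1)\rfloor+1\le2m/(L-1)$, and use Section 2.2 with $B=2W$. Sort the $m$ edge costs and cut $[0,\Pi)$ at every $(L-1)$-th of them. This gives at most $W$ intervals $I$, each with at most $L-2$ edge costs in its interior.

Put $H_I=\int_I D/2$. Since $2W=B\le H(\Pi)$, we can choose numbers $t_I$ with $\min\{2,H_I\}\le t_I\le H_I$ and $\sum_I t_I=B$.

If $H_I\le2$, integrate (4) over $I$ with $\epsilon=D/2$. The result is valid for $Q_L$. It has right side $2t_I$, and each expensive $x_j$ has coefficient $2t_I-\int_I\delta_j$.

If $H_I>2$, use instead

$$\sum_{i\in M^-}\bigl|I\cap[0,c_i)\bigr|\,y_i+\sum_{j\text{ cheap}}\Bigl(\int_{I\cap[0,\pi_j)}a_j\Bigr)x_j+\sum_{j\text{ exp.}}\Bigl(2t_I-\min\Bigl\{t_I,\int_I\delta_j\Bigr\}\Bigr)x_j\ge2t_I.\tag{9}$$

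This has at most $L$ distinct flow coefficients. It holds when two or more expensive modules are installed, as each contributes at least $t_I$. If $j$ is the only expensive module installed, integrating (3) with $S=S(\pi)$ over $I$ shows that the first two sums total at least $\int_I\delta_j$. If none is installed, they total at least $2H_I$. So (9) is valid for $P$.

Add the inequalities of all intervals. The right side is $2B$. Flows and cheap modules receive coefficients at most their costs. An expensive module receives at most $2B-\min\{2,\Delta_j(\Pi)\}\le2B-\sigma_j=f_j$. So the gap is at most $2-1/(2W)$. □

## 3 Worst-Case Instances

All instances below have $M^+=\emptyset$, $b=-1$, $u=0$ and $f_j=1$ for every $j$. The first two are built from rings that nearly meet the demand over a free edge. Each ring must send its small remainder over a second edge, at a price specific to that ring.

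**Proposition 8.** *For every $\rho\ge0$ there are instances of overlap rank $\rho$ on which the gap of $Q^{\rm row}$ comes arbitrarily close to $2-2/(2\rho+3)$.*

*Proof.* Let $n=\rho+1$ and $0<\eta\le1/(2n)$. The edges are $0,1,\dots,\rho$ and $*$, with costs $c_0=0$, $c_k=\eta^{-k}$ for $1\le k\le\rho$, and $c_*=1$.

For $k=1,\dots,n$ there are two modules of *type $k$*. Each adds capacity $1-\eta^k$ to edge 0 and, if $k\le\rho$, also to edge $k$. One more module, denoted $*$, adds capacity 1 to edge $*$. The overlap rank is $\rho$. A single module is either infeasible or incurs flow cost at least 1, so $z^*=2$.

Consider the point

$$x_j=\frac1{2n(1-\eta)}\ \ (j\ne *),\qquad x_*=\frac1{2n},\qquad y_0=1,\qquad y_k=\eta^{k+1},\qquad y_*=\eta.$$

It satisfies (1) and (2). To show that it lies in $\operatorname{conv}(R_S)$, it suffices to give a random set $X$ of modules with $\Pr[j\in X]\le x_j$ for all $j$ and

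$$\Bigl(1-\sum_{j\in X}a_j(S)\Bigr)^+\le y(M^-\setminus S).$$

- If $0\notin S$, take $X=\emptyset$.
- If $0\in S$ and $*\notin S$, take one of the $2n$ typed modules uniformly at random. The shortage is at most $\eta=y_*$.
- If $0,*\in S$, let $k$ be the least element of $\{1,\dots,n\}\setminus S$. Choose uniformly among the following $2n$ sets: the pair of type $k$, the set $\{*\}$, and each of the other $2n-2$ modules alone. A shortage occurs only for a module of type $l>k$. In that case $k\le\rho$, and the shortage is at most $\eta^{k+1}=y_k$.

So the point lies in $Q^{\rm row}$. Its cost is $1/(1-\eta)+1/(2n)+n\eta$. As $\eta\to0$, the ratio of $z^*$ to this cost tends to $4n/(2n+1)=2-2/(2\rho+3)$. □

*Remark 3.* When $M^+=\emptyset$, the additive flow cover and flow packing inequalities of [2], their lifted versions, and the surrogate knapsack covers used there are all single-row cuts. Adding them to $Q^{\rm cp}$ therefore does not change its worst-case gap for $\rho\ge1$.

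**Proposition 9.** *For $2\le L<m$ there are instances with $m$ edges on which the gap of $Q_L$ is at least $2-2(L-1)/(m-1)-o(1)$.*

*Proof.* Let $n=m-1$ and $0<\eta\le\frac14$. Take edges $0,1,\dots,n$, with $c_0=0$ and $c_j=\eta^{-j}$ for $j\ge1$. For $j=1,\dots,n$, module $j$ adds capacity $1-\eta^j$ to edges 0 and $j$. Again $z^*=2$. With $\xi=1/(n-L+1)$, consider the point

$$\bar x_j=\xi,\qquad \bar y_j=2\xi\eta^{j+1}\quad(1\le j\le n),\qquad \bar y_0=1-\sum_{j\ge1}\bar y_j.$$

Take any valid inequality with at most $L$ distinct flow coefficients, and group the edges into classes by coefficient. For each class $C$ not containing edge 0, let $q(C)$ be its least element. Choose $J\subseteq\{1,\dots,n\}$ with $|J|=L$ that contains every $q(C)$. We define $n-L+1$ points of $P$, each with total flow 1.

For each $j\notin J$, install module $j$ alone and set $y_0=1-\eta^j$ and $y_j=\eta^j$. For the last point, install $J$, set

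$$y_{q(C)}=\sum_{j\in C}2\eta^{j+1}-\sum_{j\in C\setminus J}\eta^j\qquad\text{for each class }C\not\ni0,$$

and send the remaining flow on edge 0. These values are nonnegative, because $\sum_{j>q}\eta^j\le2\eta^{q+1}$. Their sum is at most $4\eta^2\le1-\eta$. Edge 0 has capacity at least 1, since $|J|\ge2$. So the last point is feasible too.

The average of these points has $x=\bar x$ and the same total flow as $\bar y$ on every class. Hence $(\bar x,\bar y)$ satisfies the inequality. The constraints of the linear relaxation have at most two distinct flow coefficients, so $(\bar x,\bar y)\in Q_L$. Its cost is $n\xi(1+2\eta)$. Let $\eta\to0$. □

**Proposition 10.** *There are instances with a single edge on which the gap of $Q^{\rm cp}$ comes arbitrarily close to $3/2$.*

*Proof.* Take one edge of cost zero and $n\ge5$ modules of capacity $a$, where $\frac13<a<\frac12$. Then $z^*=3$. Put $y=1$ and $x_j=1/(a(n-2))$ for all $j$. This point satisfies (1), (2), and (4) for $S=\emptyset$.

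For $S=M^-$ we have $|T|\le2$, so $\sum_{j\notin T}x_j\ge1/a>2$. If $T=\emptyset$, then $D=1$ and $h(a)=\min\{a,\epsilon\}\ge2a\epsilon$. Otherwise $a\ge D/2$ and $h(a)\ge\epsilon$. In both cases (4) holds. The cost of the point tends to 2 as $n\to\infty$ and $a\to\frac12$. □

Propositions 6, 8 and 10, together with $Q^{\rm row}\subseteq Q^{\rm cp}$, prove Theorem 1. Propositions 7 and 9 prove Theorem 2. The one entry of Table 1 that we have not determined exactly is the gap of $Q^{\rm row}$ at $\rho=0$.
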